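\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Weak limits and first exits]{Weak limits of projections and of greedy steps: a first exit argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider iterated projections, in an arbitrary order, onto $K\geq 2$ closed convex sets in a Hilbert space. Borodin and Kopeck\'a proved two theorems on the weak limit points of such iterates, and two parallel theorems on greedy approximation with $K$ dictionaries. We obtain all four from one short lemma. The main step is to take a limit point lying in the fewest sets and to stop the sequence when it leaves a weak neighbourhood of that point. This replaces an iterative construction, gives a slightly stronger conclusion, and proves the theorem of Amemiya and Ando without induction.
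\end{abstract}

\maketitle

\section*{Introduction}

Throughout, $H$ denotes a real Hilbert space, $\langle\,\cdot\,,\cdot\,\rangle$ its scalar product and $|\,\cdot\,|$ its norm.

Fix $K\geq 2$ closed convex sets $A_1,\dots,A_K\subset H$ whose only common point is $0$, and write $P_j$ for the nearest point map onto $A_j$. Fix also indices $i(n)\in\{1,\dots,K\}$ taking every value infinitely often. A starting point $x_0\in H$ generates the iterates
\begin{equation}\label{pr}
x_n=P_{i(n)}x_{n-1},\qquad n\geq 1.
\end{equation}
Let $W$ be the set of weak limits of their subsequences.

For subspaces, the iterates converge in norm if the indices are periodic \cite{N}, \cite{Ha}, but not in general \cite{P}, \cite{KM}. Nevertheless $W=\{0\}$, by a theorem of Amemiya and Ando \cite{AA}. For convex sets, norm convergence can fail even when $K=2$ \cite{H}. Bregman \cite{Bre} proved that $W=\{0\}$ for periodic indices. Dye and Reich \cite{DR} proved it for $K\leq 3$, and for sets having zero as a weak internal point. Borodin and Kopeck\'a \cite{BK} recovered the last two results from two theorems on the structure of $W$, and established the same structure for greedy residuals. We give a simpler proof of their Theorems~1--4. We do not address their question whether $W=\{0\}$ always.

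The central result is \cite[Theorem~2]{BK}. If $W\neq\{0\}$, the sequence travels infinitely often from one weak limit point towards another, using only sets that contain \emph{both} points. The proof in \cite{BK} starts from the time intervals supplied by their first theorem and shortens them alternately from the left and from the right. Each round extracts further subsequences and replaces one of the two limits, and a count of indices shows that the process ends. In the linear theory the corresponding work is done by induction on the number of operators; see \cite{AA}, \cite{DKR}, \cite{L}, the exposition \cite{G}, and the recent extension \cite{EM}.

Neither is needed if the first point is chosen to lie in as few of the sets as possible. Every weakly nearby point of $W$ then lies in exactly the same sets, so it is enough to stop the sequence early. The argument uses only two properties of the iterates, and greedy residuals have them too.

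Stopping at the first set that misses a given limit point is an idea of \cite{BK}, and our proof of Theorem~\ref{t1} is a condensed form of theirs. The deduction of the corollaries and the use of polar cones also come from \cite{BK}. Weak neighbourhoods appear already in \cite{AA}. Stopping at the exit from a neighbourhood is familiar from Ostrowski's theorem on the connectedness of limit sets \cite{O}. Our contribution is to combine this exit with the minimal choice of the limit point.

\section{Projections onto convex sets}\label{s1}

As in \cite{BK}, put $J(v)=\{j: v\in A_j\}$ and $A_J=\bigcap_{j\in J}A_j$, and suppose that $i(n+1)\neq i(n)$; repeating a projection has no effect. A bar denotes weak closure.

The iterates (\ref{pr}) have the following two properties.
\begin{itemize}
\item[(A)] $|x_n-a|^2+|x_n-x_{n-1}|^2\leq |x_{n-1}-a|^2$ for all $a\in A_{i(n)}$.
\item[(B)] If a subsequence $x_{n_k}$ converges weakly to $w$, then $i(n_k)\in J(w)$ for all large $k$.
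\end{itemize}
Indeed, (A) restates the obtuse angle inequality $\langle x_{n-1}-x_n,a-x_n\rangle\leq 0$. Property (B) holds because $x_n\in A_{i(n)}$ and the finitely many sets $A_j$ are weakly closed.

By (A) with $a=0$, the norms $|x_n|$ converge and $|x_n-x_{n-1}|\to 0$. Thus $W$ is nonempty, and shifting a subsequence by a fixed number of places does not change its weak limit.

\begin{lemma}
Let $w\in W\setminus\{0\}$ and let $U\ni w$ be weakly open. There are a point $w'\in W\cap\overline U$ and integers $n_1<m_1<n_2<m_2<\dots$ such that $x_{n_k}\rightharpoonup w$, $x_{m_k}\rightharpoonup w'$, and
\begin{itemize}
\item[(a)] $i(n)\in J(w)$ whenever $n_k-1\leq n<m_k$;
\item[(b)] $w'\notin U$ or $J(w')\not\subseteq J(w)$; in either case $w'\neq w$;
\item[(c)] $\langle w'-w,a\rangle\geq 0$ for all $a\in A_{J(w)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $x_{n_k}\rightharpoonup w$. After dropping finitely many terms we have $x_{n_k}\in U$ and, by (B), $i(n_k-1),i(n_k)\in J(w)$. Put
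$$
m_k=\min\{m>n_k:\ x_m\notin U\ \text{ or }\ i(m)\notin J(w)\}.
$$
The minimum exists: as $w\neq 0$, some index lies outside $J(w)$, and it occurs infinitely often. Pass to a subsequence along which $m_k<n_{k+1}$ and $x_{m_k}$ has a weak limit $w'$. Then (a) holds, and $w'\in\overline U$ because $x_{m_k-1}\in U$.

If (b) failed, then for large $k$ we would have $x_{m_k}\in U$ and, by (B), $i(m_k)\in J(w')\subseteq J(w)$. This contradicts the definition of $m_k$.

For $a\in A_{J(w)}$, (a) and (A) give $|x_{m_k-1}-a|\leq|x_{n_k}-a|$, that is,
$$
2\langle x_{m_k-1}-x_{n_k},a\rangle\geq |x_{m_k-1}|^2-|x_{n_k}|^2 .
$$
The right-hand side tends to zero, which proves (c).
\end{proof}

The two structure theorems correspond to two choices of $U$. The choice $U=H$ gives \cite[Theorem~1]{BK}.

\begin{theorem}\label{t1}
To every nonzero $w\in W$ there corresponds $w'\in W$ such that
\begin{itemize}
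\item[(i)] $J(w')$ contains an index outside $J(w)$;
\item[(ii)] $J(w')$ and $J(w)$ share at least two indices;
\item[(iii)] $J(w')$ has at least three elements;
\item[(iv)] $\langle w'-w,a\rangle\geq 0$ for all $a\in A_{J(w)}$.
\end{itemize}
Moreover, $|w'|^2\geq|w|^2+|w'-w|^2>|w|^2$.
\end{theorem}

\begin{proof}
With $U=H$ in the Lemma, (b) is (i) and (c) is (iv). The two distinct indices $i(m_k-1)$ and $i(m_k-2)$ lie in $J(w)$ by (a), and for large $k$ they lie in $J(w')$ by (B). This gives (ii), and hence (iii). For the last assertion put $a=w$ in (iv).
\end{proof}

\begin{corollary}[\cite{DR}]\label{c1}
For $K\leq 3$ the sequence $x_n$ tends weakly to zero.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{t1} yields a nonzero point lying in at least three of the sets, hence in all of them.
\end{proof}

A small $U$ gives \cite[Theorem~2]{BK}, with the additional conclusion that $J(w')=J(w)$.

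\begin{theorem}\label{t2}
Suppose $W\neq\{0\}$. There are distinct $w,w'\in W$ with $J(w)=J(w')$ and integers $n_1<m_1<n_2<m_2<\dots$ such that
$$
x_{n_k}\rightharpoonup w,\qquad x_{m_k}\rightharpoonup w',
$$
and $i(n)\in J(w)=J(w')$ whenever $n_k<n<m_k$. Furthermore,
\begin{equation}\label{ineq}
\langle w'-w,a\rangle\geq 0\qquad\text{for all } a\in A_{J(w)}=A_{J(w')}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $w\in W$ with $|J(w)|$ least. Since $W\neq\{0\}$, we have $|J(w)|<K$, so $w\neq 0$. For each $j\notin J(w)$ take an open half-space containing $w$ whose closure misses $A_j$, and apply the Lemma to the intersection $U$ of these half-spaces. From $w'\in\overline U$ we get $J(w')\subseteq J(w)$, so $J(w')=J(w)$ by minimality. The remaining assertions are contained in (a)--(c).
\end{proof}

Zero is called a \emph{weak internal point} of a convex set $A$ if each $a\in A$ admits a $\lambda>0$ with $-\lambda a\in A$. Every subspace has this property, so the next statement includes the theorem of Amemiya and Ando.

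\begin{corollary}[\cite{AA}, \cite{DR}]\label{c2}
If zero is a weak internal point of every $A_j$, then $x_n$ tends weakly to zero.
\end{corollary}

\begin{proof}
Otherwise take $w\neq w'$ from Theorem~\ref{t2}. By the hypothesis and convexity, $-\lambda w'\in A_{J(w')}$ for small $\lambda>0$. Putting $a=w$ and $a=-\lambda w'$ in (\ref{ineq}), we reach the contradiction
\[
|w'-w|^2=\langle w'-w,w'\rangle-\langle w'-w,w\rangle\leq 0.\qedhere
\]
\end{proof}

\begin{remark}\label{r1}
The proofs of the Lemma, of both theorems and of both corollaries use the recursion (\ref{pr}) only through (A) and (B).
\end{remark}

\section{A greedy step compared with a projection}\label{s2}

Let $D$ be a set of unit vectors such that, for every $x\in H$, the supremum $\sup_{g\in D}\langle x,g\rangle$ is attained if it is positive. Let $g(x)$ be any maximizer in that case, and let $g(x)=0$ otherwise. The greedy step and the polar cone associated with $D$ are
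$$
Gx=x-\langle x,g(x)\rangle g(x),\qquad
A=\{y\in H:\langle y,g\rangle\leq 0\text{ for all }g\in D\}.
$$
The point $Gx$ need not belong to $A$. However, $\langle Gx,g(x)\rangle=0$ and $\langle x,g(x)\rangle=|x-Gx|$. Hence the obtuse angle inequality still holds:
\begin{equation}\label{angle}
\langle x-Gx,a-Gx\rangle=|x-Gx|\,\langle g(x),a\rangle\leq 0\qquad(a\in A).
\end{equation}
Also, by the choice of $g(x)$,
\begin{equation}\label{step}
\langle x,g\rangle\leq|x-Gx|\qquad(g\in D).
\end{equation}

\section{Greedy approximation with several dictionaries}

Take $K\geq 2$ sets $D_1,\dots,D_K$ as in Section~\ref{s2}, with greedy steps $G_j$ and polar cones $A_j$. Following \cite{BK}, suppose that every nonzero vector has a positive scalar product with some element of $\bigcup_jD_j$. This says precisely that the closed convex cones $A_j$ meet only at $0$. With indices $i(n)$ as in Section~\ref{s1}, form the residuals
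\begin{equation}\label{gr}
x_n=G_{i(n)}x_{n-1},\qquad n\geq 1,
\end{equation}
and define $W$, $J(w)$ and $A_J$ from these residuals and cones. The next result contains \cite[Theorems~3 and~4]{BK}.

\begin{theorem}\label{t3}
Theorems~\ref{t1} and~\ref{t2} and their corollaries hold for the residuals \textup{(\ref{gr})}.
\end{theorem}

\begin{proof}
By Remark~\ref{r1} it suffices to check (A) and (B). Property (A) is (\ref{angle}), and it implies $|x_n-x_{n-1}|\to 0$. Let $x_{n_k}\rightharpoonup w$, and suppose that $i(n_k)=j$ for infinitely many $k$. For these $k$ and any $g\in D_j$, inequality (\ref{step}) gives
$$
\langle x_{n_k-1},g\rangle\leq|x_{n_k-1}-x_{n_k}|\to 0.
$$
Thus $\langle w,g\rangle\leq 0$, so $j\in J(w)$. This proves (B).
\end{proof}

\begin{corollary}[\cite{BK}]
The residuals tend weakly to zero if $K\leq 3$, and also if $D_j=-D_j$ for every $j$.
\end{corollary}

\begin{proof}
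In the first case use Corollary~\ref{c1}. In the second, each $A_j=D_j^\perp$ is a subspace and Corollary~\ref{c2} applies.
\end{proof}

\end{document}
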